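# Trading Centroids for Orders in Uniform Approximation by RBF Networks of Hankel Translates

Claude

*Autonomous unpublished manuscript*

Given a continuous function $f$ on $[0,\infty[$ and an infinite set $M\subset\mathbb R$ with $\inf M>-1/2$, consider the linear span of the $d$-dimensional Hankel translates of the dilates of $f$, where the centroids are prescribed and the orders range over $M^d$. With two centroids of different norms, this span is dense in $C(K)$ for every compact $K\subset[0,\infty[^d$ if, and only if, $f$ is not an even polynomial. With a single centroid, it is dense for every such $K$ if, and only if, there are no $q>1$ and $\kappa\in\mathbb R$ for which $f(q\,\cdot)-\kappa f$ is an even polynomial. For the exceptional nonpolynomial functions, the closure of the span is found explicitly. When $d\ge2$, finitely many orders and centroids never yield universal approximation.

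## 1. Introduction and Motivation

*1.1. RBFNNs with Finitely Many Centroids.* A radial basis function neural network (RBFNN) on $\mathbb R^d$ is a linear combination of nodes $f(r\|x-a\|)$, where $f$ is the activation function, $a$ is the centroid, and $r>0$ is the smoothing factor. Park and Sandberg [1] established the universal approximation property for a wide class of integrable kernels. Chen and Chen [2] showed that a continuous tempered $f$ gives uniform approximation on compacta exactly when it is not an even polynomial. The version due to Pinkus [3], [4, Example 6.6] has no growth hypothesis.

All these results leave the centroids free. If they are confined to a finite set and $d\ge2$, no activation function gives density on a compact set with interior points. As Ismayilova and Ismayilov [5] point out, this follows from a theorem of Vitushkin and Henkin [6]. Accordingly, the positive results of [5] on fixed centroids concern thin sets.

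*1.2. The Hankel Translation.* Write $I=]0,\infty[$ and $\bar I=[0,\infty[$. For $\mu>-1/2$, let $\rho_\mu$ be the probability measure on $[-1,1]$ proportional to $(1-t^2)^{\mu-1/2}dt$. If $\phi(z)=z^{\mu+1/2}f(z)$ with $f\in C(\bar I)$, the Hankel translate of $\phi$ of order $\mu$ is

$$(\tau_{\mu,a}\phi)(x)=\frac{(ax)^{\mu+1/2}}{2^\mu\Gamma(\mu+1)}\int_{-1}^1 f\big(\sqrt{x^2+a^2-2axt}\big)\,d\rho_\mu(t)\quad(a,x\in I).\tag{1}$$

This is [7, (6) and (7)] after the substitution $z^2=x^2+a^2-2axt$. Division by $x^{\mu+1/2}$ maps the space $\mathscr C_{\mu,c}$ of [7] isometrically onto $C[0,c]$. We therefore drop the factor in front of the integral, which places the translates of all orders in one space.

The multidimensional translation acts in each variable separately (cf. [7, Section 4]). Let $d\in\mathbb N$, $Q=\bar I^d$, $a\in I^d$, $\mu\in\,]-1/2,\infty[^d$, and $\rho_\mu=\rho_{\mu_1}\otimes\dots\otimes\rho_{\mu_d}$. The normalized translate of the radial kernel $f(\|x\|)$ is

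$$(T_{\mu,a}f)(x)=\int_{[-1,1]^d}f\big(\omega_a(x,t)^{1/2}\big)\,d\rho_\mu(t)\quad(x\in Q),\tag{2}$$

where

$$\omega_a(x,t)=\|x\|^2+\|a\|^2-2\sum_{i=1}^d a_ix_it_i=\sum_{i=1}^d\big[(x_i-a_it_i)^2+a_i^2(1-t_i^2)\big].\tag{3}$$

*1.3. RBFNNs of Hankel Translates of Variable Order.* Put $(\lambda_rf)(z)=f(rz)$. For $d=1$, Marrero [7, Theorem 9] proved under a temperedness assumption that the functions $T_{\mu,a}(\lambda_rf)$ $(a,r\in I)$ span a dense subspace of $C[0,c]$ precisely when $f$ is not an even polynomial. Related networks with integrable kernels were studied by Arteaga and Marrero [8, 9]. In these works the order is fixed and the centroids are free.

The closing remark of [7] suggests that adjusting $\mu$ might improve a model without adding centroids. We ask how far this can be carried: *can the orders take over the job of the centroids, and is nonpolynomiality still the right condition when they do?*

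Given nonempty sets $A\subset I^d$ and $M\subset\mathbb R$, always with $\inf M>-1/2$, define

$$\mathcal S(f;A,M)=\operatorname{span}\{T_{\mu,a}(\lambda_rf):\mu\in M^d,\ a\in A,\ r\in I\}.\tag{4}$$

Thus different nodes may share a centroid and have different orders. We write $\mathcal S(f;a,M)$ when $A=\{a\}$.

*1.4. Objectives.* Activation functions are real and continuous on $\bar I$, with no restriction on growth or smoothness. We denote by $\Pi$ the space of even polynomials and put $B_c=\{x\in Q:\|x\|\le c\}$. For every $d$ and every infinite $M$, however sparse, we prove the following.

(i) Two centroids of different norms give density in every $C(B_c)$ if, and only if, $f\notin\Pi$.

(ii) One centroid $a$ gives density in $C(B_{\|a\|})$ if, and only if, $f\notin\Pi$.

(iii) One centroid gives density in every $C(B_c)$ if, and only if, $f\notin\Pi$ and $f$ is not self-similar modulo $\Pi$.

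Self-similar functions, which include the thin plate splines, are described in Section 2. Statements (i)–(iii) follow from Theorem 8 in Section 3, which identifies the closure of (4) for every $f\notin\Pi$, every $A$, and every compact subset of $Q$. Theorem 10 in Section 4 shows that infinitely many orders are needed.

## 2. Self-Similar Activation Functions

Let $C(I)$ be the space of complex continuous functions on $I$, with locally uniform convergence. We call

$$e_{\beta,j}(s)=s^\beta\log^js\quad(\beta\in\mathbb C,\ j\in\mathbb Z_+)$$

the *monomials*. After the change of variable $s=e^y$, the spectral synthesis theorem of Schwartz [10] (see also [11]) reads:

**(S)** *Every closed dilation-invariant subspace $V$ of $C(I)$ is the closed linear span of the monomials it contains.*

Two elementary facts about such a space will also be used. If $e_{\beta,j}\in V$, then $e_{\beta,i}\in V$ for $i\le j$, as repeated application of $\lambda_2-2^\beta$ shows. If a polynomial lies in $V$, so does each of its terms, since they are eigenvectors of $\lambda_2$ with distinct eigenvalues.

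**Definition 1.** For $f\notin\Pi$, let $\mathcal G_f$ be the set of all $q\in I$ such that

$$\lambda_qf-\kappa f\in\Pi$$

for some, necessarily unique, $\kappa=\kappa(q)\in\mathbb R$. We call $f$ *self-similar* if $\mathcal G_f\ne\{1\}$. We put $q_f=\inf\{q\in\mathcal G_f:q>1\}$, with $\inf\emptyset=\infty$.

The set $\mathcal G_f$ is the stabilizer of a line in $C(\bar I)/\Pi$. Hence it is a multiplicative group, and $\kappa:\mathcal G_f\to\mathbb R\setminus\{0\}$ is a homomorphism.

**Proposition 2.** *Let $f$ be self-similar.*

(i) *Either $q_f>1$ and $\mathcal G_f=\{q_f^k:k\in\mathbb Z\}$, or $q_f=1$ and $\mathcal G_f=I$. The second case occurs if, and only if, $f$ differs by an even polynomial from a nonzero multiple of*

$$z^\beta\quad(\beta\in I\setminus2\mathbb N)\qquad\text{or}\qquad z^{2n}\log z\quad(n\in\mathbb N).\tag{5}$$

(ii) *There exist $q_0\in\mathcal G_f$ with $q_0>1$, a finite set $N_0\subset\mathbb Z_+$, and $n\in\mathbb N$ such that*

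$$f(z)=f_0(z)+\sum_{m\in N_0}c_mz^{2m}+Cz^{2n}\log z.\tag{6}$$

*Here $f_0\in C(\bar I)$ satisfies $\lambda_qf_0=\kappa(q)f_0$ $(q\in\mathcal G_f)$. Moreover, $c_m\neq0$ and $\kappa(q_0)\ne q_0^{2m}$ for $m\in N_0$, and $C=0$ unless $\kappa(q)=q^{2n}$ for all $q\in\mathcal G_f$.*

*Proof.* Pick $q_0\in\mathcal G_f$ with $q_0>1$ and let $L=\lambda_{q_0}-\kappa(q_0)$. This operator multiplies $z^{2j}$ by $q_0^{2j}-\kappa(q_0)$, a factor which vanishes for at most one $j$. Let $\Pi_k$ consist of the even polynomials of degree at most $2k$. Choose $k$ so that $Lf\in\Pi_k$ and the factor is nonzero for $j>k$.

For $q\in\mathcal G_f$, the polynomial $P=\lambda_qf-\kappa(q)f$ satisfies $LP=(\lambda_q-\kappa(q))Lf\in\Pi_k$, whence $P\in\Pi_k$. Therefore

$$\mathcal G_f=\{q\in I:\lambda_qf\in\mathbb Rf+\Pi_k\}$$

is a closed subgroup of $I$. This gives the alternative in (i).

If $\mathcal G_f=I$, the complexification of $\mathbb Rf+\Pi_k$ is finite-dimensional and dilation-invariant, so it is spanned by monomials. Exactly one of them lies outside $\Pi_k$, and it lies outside $\Pi$ because $f$ does. The space is invariant under conjugation and under lowering the power of the logarithm. Hence this monomial is $z^\beta$ with $\beta\in\mathbb R\setminus2\mathbb Z_+$, or $z^{2n}\log z$ with $n\in\mathbb Z_+$. Continuity at the origin leaves only (5). The converse is clear.

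When $q_f=1$, part (ii) is read off from (i); in the logarithmic case, $f_0$ is the term of degree $2n$ of the polynomial.

When $q_f>1$, take $q_0=q_f$ and write $Lf=\sum_jb_jz^{2j}$. Let $N_0$ consist of those $m$ with $b_m\ne0$ and $q_0^{2m}\ne\kappa(q_0)$, and set $c_m=b_m/(q_0^{2m}-\kappa(q_0))$. There remains at most one index $n$ with $b_n\neq0$, and it satisfies $q_0^{2n}=\kappa(q_0)$. It cannot be $0$, since $b_0=(1-\kappa(q_0))f(0)$. Set $C=b_n/(q_0^{2n}\log q_0)$ if this index exists, and $C=0$, $n=1$ otherwise. The function $f_0$ defined by (6) then satisfies $Lf_0=0$, and $q_0$ generates $\mathcal G_f$. □

*Remark 3.* A nonzero $f$ vanishing at infinity is not self-similar. Indeed, the polynomial $\lambda_qf-\kappa f$, with $q>1$, would be zero. Comparing suprema would give $|\kappa|=1$, and so $|f(z)|=|f(q^jz)|\to0$ for every $z\in I$. This covers Gaussians, inverse multiquadrics, and compactly supported kernels. On the other hand, $f(z)=z\sin(\log z)$ is self-similar, with $q_f=e^\pi$ and $f=f_0$.

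## 3. Networks with Infinitely Many Orders

Throughout this section $M$ is infinite, and measures are finite Borel measures, possibly complex. Given $f$, we put $F(s)=f(\sqrt s)$ and let $V$ be the closed span of $\{\lambda_rF:r\in I\}$ in $C(I)$. Given a centroid $a$, we write

$$R=\|a\|,\qquad w(x)=\|x\|^2+R^2,\qquad q(x)=\frac{\|x\|}{R},\qquad x^*=\frac{x}{q(x)^2}\quad(x\ne0).$$

The image of a measure $\sigma$ on $Q\setminus\{0\}$ under the inversion $x\mapsto x^*$ is denoted by $\sigma^*$. From (3) we obtain

$$\omega_a(x,t)=q(x)^2\,\omega_a(x^*,t),\qquad w(x)=q(x)^2\,w(x^*),\tag{7}$$

a form of the classical identity behind the Kelvin transform.

Three lemmas are needed. The first converts variation of the order into differentiation. Its mollification step is borrowed from Leshno et al. [12].

**Lemma 4.** *If a compactly supported measure $\gamma$ on $Q$ annihilates $\mathcal S(f;a,M)$, then*

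$$\int x^{2\alpha}\,G^{(2|\alpha|)}(w(x))\,d\gamma(x)=0\quad\big(\alpha\in\mathbb Z_+^d,\ G\in V\cap C^\infty(I)\big).\tag{8}$$

*Proof.* We first prove a claim in one variable: if $\varphi\in C[-1,1]$ is smooth near $0$ and $\int\varphi\,d\rho_\mu=0$ $(\mu\in M)$, then $\varphi^{(2k)}(0)=0$ $(k\in\mathbb Z_+)$.

The function $\mu\mapsto\int_{-1}^1\varphi(t)(1-t^2)^{\mu-1/2}dt$ is holomorphic for $\operatorname{Re}\mu>-1/2$. If $M$ is bounded, it has a limit point in this half-plane and the function vanishes identically. In every case, then, $\int\varphi\,d\rho_\mu=0$ along a sequence $\mu\to\infty$. Moreover,

$$\int t^{2k}d\rho_\mu(t)=\frac{(1/2)_k}{(\mu+1)_k}\sim(1/2)_k\,\mu^{-k}\quad(\mu\to\infty).$$

If $k$ were the least index with $\varphi^{(2k)}(0)\ne0$, the even part of $\varphi$ would be $\varphi^{(2k)}(0)t^{2k}/(2k)!+O(t^{2k+2})$ on $[-1,1]$. Thus $\mu^k\int\varphi\,d\rho_\mu$ would have a nonzero limit. This contradiction proves the claim.

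For $\eta\in C_c^\infty(I)$ and $G\in C(I)$, define

$$G_\eta(s)=\int_0^\infty G(rs)\,\eta(r)\,\frac{dr}r=\int_0^\infty G(r)\,\eta\Big(\frac rs\Big)\frac{dr}r .$$

The function $F_\eta$ is continuous on $\bar I$ and smooth on $I$. Hence

$$\Phi(t)=\int F_\eta(\omega_a(x,t))\,d\gamma(x)$$

is continuous on $[-1,1]^d$, and the Fubini theorem gives $\int\Phi\,d\rho_\mu=0$ $(\mu\in M^d)$. By (3), $\omega_a\ge3a_1^2/4$ when $|t_1|\le1/2$, so $\Phi$ is smooth on that part of the cube.

Fix $\mu_2,\dots,\mu_d\in M$, integrate in $t_2,\dots,t_d$, and apply the claim in $t_1$. We find that $\partial_1^{2\alpha_1}\Phi(0,\cdot)$ has integral zero against $\rho_{\mu_2}\otimes\dots\otimes\rho_{\mu_d}$. Repeating the argument in the other variables yields

$$0=\partial^{2\alpha}\Phi(0)=(2a)^{2\alpha}\int x^{2\alpha}F_\eta^{(2|\alpha|)}(w(x))\,d\gamma(x)\quad(\eta\in C_c^\infty(I)).$$

Since $w(\operatorname{supp}\gamma)$ is a compact subset of $I$, the functional $G\mapsto\int x^{2\alpha}G_\eta^{(2|\alpha|)}(w)\,d\gamma$ is continuous on $C(I)$. It vanishes at each $\lambda_rF$, because $(\lambda_rF)_\eta=F_{\eta(\cdot/r)}$. It therefore vanishes on $V$. For smooth $G\in V$, letting $\eta$ run through an approximate identity at $1$ gives (8). □

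**Lemma 5.** *Let $R=1$, and let $\sigma$ be a compactly supported measure on $Q$ such that $\int x^{2\alpha}w^{-2|\alpha|}d\sigma=0$ whenever $|\alpha|\geq k_0$, for some $k_0\in\mathbb N$. Then the restriction $\sigma'$ of $\sigma$ to $Q\setminus\{0\}$ satisfies $(\sigma')^*=-\sigma'$.*

*Proof.* The map $\Psi(x)=w(x)^{-2}(x_1^2,\dots,x_d^2)$ satisfies $\Psi(x^*)=\Psi(x)$ and vanishes only at $0$. It is injective on $B_1$, since $u/(1+u^2)$ increases on $[0,1]$. The functions $\Psi^\alpha$ $(|\alpha|\ge k_0)$ therefore span an algebra which separates the points of $B_1$ and has $0$ as its only common zero. By the Stone–Weierstrass theorem, this algebra is dense in $\{h\in C(B_1):h(0)=0\}$.

Thus $\sigma$ annihilates the inversion-invariant extension of every such $h$. It follows that $\sigma(E\cup E^*)=0$ for all Borel sets $E\subset B_1\setminus\{0\}$. This says that $\sigma(E^*)=-\sigma(E)$ if $E$ misses the unit sphere, and that $\sigma(E)=0$ if $E$ lies on it. □

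**Lemma 6.** *Let $N\subset\mathbb Z_+$ be infinite, and let $\sigma$ be a compactly supported measure on $\bar I$ with*

$$\int u^k(1+u)^{n-2k}\,d\sigma(u)=0\quad(n\in N,\ 0\le2k\le n).\tag{9}$$

*Then $\sigma=0$.*

*Proof.* For fixed $n$, the $\lfloor n/2\rfloor+1$ polynomials in (9) are linearly independent and satisfy $u^np(1/u)=p(u)$. They therefore span all polynomials with this symmetry. Hence the moments $m_j=\int u^jd\sigma$ satisfy

$$m_j+m_{n-j}=0\quad(n\in N,\ 0\le j\le n).\tag{10}$$

Suppose $\sigma\ne0$ and let $b=\max\operatorname{supp}\sigma$. If $b\le1$, letting $n\to\infty$ in (10) gives $m_j=-\sigma(\{1\})$ for all $j$. Letting $j\to\infty$ gives $\sigma(\{1\})=0$. All moments then vanish, a contradiction.

If $b>1$, we approximate near $b$ by incomplete polynomials in the sense of Lorentz [13]. Choose $0<\varepsilon<1$ so small that

$$\theta=\frac{1+\varepsilon}{b}\Big(\frac{1+b^2}{\varepsilon}\Big)^{\varepsilon}<1.$$

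Let $h\in C[0,b]$ vanish on $[0,(1-\varepsilon)b]$. Its Bernstein polynomials are

$$h_n(u)=\sum_{0\le i\le\varepsilon n}h\Big(b-\frac{bi}n\Big)\binom ni\Big(\frac ub\Big)^{n-i}\Big(1-\frac ub\Big)^i .$$

For $n\in N$, (10) gives $|m_{n-j}|\le\|\sigma\|b^j$, and so

$$\Big|\int\Big(\frac ub\Big)^{n-i}\Big(1-\frac ub\Big)^id\sigma\Big|\le\sum_{j=0}^i\binom ijb^{j-n}|m_{n-j}|\le\|\sigma\|\,b^{-n}(1+b^2)^i.$$

As $\sum_{i\le\varepsilon n}\binom ni\le\varepsilon^{-\varepsilon n}(1+\varepsilon)^n$, we obtain $|\int h_n\,d\sigma|\le\|h\|_\infty\|\sigma\|\theta^n$. Since $h_n\to h$ uniformly, $\int h\,d\sigma=0$. This holds for every such $h$, contradicting $b\in\operatorname{supp}\sigma$. □

We can now describe the annihilating measures.

**Proposition 7.** *Assume $f\notin\Pi$, and let $\gamma\ne0$ be a compactly supported measure on $Q$ annihilating $\mathcal S(f;a,M)$. Then $0\notin\operatorname{supp}\gamma$, we have $q(x)\in\mathcal G_f$ for all $x\in\operatorname{supp}\gamma$, and*

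$$\gamma^*=-\kappa(q(x))\,\gamma.\tag{11}$$

*In particular, $\operatorname{supp}\gamma$ is invariant under inversion and $f$ is self-similar.*

*Proof.* Since $(T_{\mu,a}g)(Rx)=T_{\mu,a/R}(\lambda_Rg)(x)$, we may assume $R=1$.

*Step 1: the set $N=\{n\in\mathbb Z_+:s^n\in V\}$ is finite.* For $n\in N$, (8) gives

$$\int x^{2\alpha}w^{n-2|\alpha|}d\gamma=0\quad(2|\alpha|\le n).\tag{12}$$

Fix $\alpha$, and let $\sigma_\alpha$ be the image of $x^{2\alpha}\gamma$ under $x\mapsto\|x\|^2$. The polynomial $x^{2\alpha}\|x\|^{2k}$ is a combination of powers $x^{2\alpha'}$ with $|\alpha'|=|\alpha|+k$. Hence $\sigma_\alpha$ satisfies (9) with $n-2|\alpha|$ in place of $n$, for all $n\in N$ with $n\ge2|\alpha|$.

If $N$ were infinite, Lemma 6 would give $\sigma_\alpha=0$, and so $\int x^{2\alpha}d\gamma=0$ for every $\alpha$. The Stone–Weierstrass theorem would then force $\gamma=0$.

*Step 2: the remaining monomials.* Put $\ell(\beta)=1$ if $\beta\in\mathbb Z_+$ and $\ell(\beta)=0$ otherwise, and let

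$$\Sigma=\{\beta\in\mathbb C:e_{\beta,\ell(\beta)}\in V\}.$$

If $\Sigma$ were empty, (S) and Step 1 would make $F$ a polynomial. Thus $\Sigma\ne\emptyset$.

Fix $\beta\in\Sigma$ and write $\ell=\ell(\beta)$. With $p_k(\beta)=\beta(\beta-1)\cdots(\beta-k+1)$, we have $e_{\beta,j}^{(k)}(s)=\partial_\beta^j[p_k(\beta)s^{\beta-k}]$. For $k>|\beta|$, the polynomial $p_k$ vanishes at $\beta$ to order exactly $\ell$. Therefore

$$e_{\beta,\ell}^{(k)}(s)=b_ks^{\beta-k},\qquad e_{\beta,\ell+1}^{(k)}(s)=\big[(\ell+1)b_k\log s+b_k'\big]s^{\beta-k},\tag{13}$$

with constants $b_k\ne0$ and $b_k'$.

By (8) and (13), Lemma 5 applies to $w^\beta\gamma$. The restriction of this measure to $Q\setminus\{0\}$ is thus odd under inversion, and so has total mass zero. Since $s^\beta\in V$, (8) with $\alpha=0$ also gives $\int w^\beta d\gamma=0$. Hence $\gamma(\{0\})=0$. By (7), the identity $(w^\beta\gamma)^*=-w^\beta\gamma$ becomes

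$$\gamma^*=-\|x\|^{2\beta}\gamma\quad(\beta\in\Sigma).\tag{14}$$

Consequently $\gamma$ vanishes on the unit sphere. It also vanishes near the origin, because it vanishes near infinity.

*Step 3: $e_{\beta,\ell+1}\notin V$.* Otherwise (8) and (13) show that Lemma 5 also applies to $(\log w)w^\beta\gamma$. On the other hand, (7) and Step 2 give

$$\big((\log w)w^\beta\gamma\big)^*=-(\log w-2\log\|x\|)\,w^\beta\gamma .$$

Comparing the two identities, we get $(\log\|x\|)\gamma=0$. As $\gamma$ vanishes on the unit sphere, $\gamma=0$, a contradiction.

*Step 4: conclusion.* Let $x\in\operatorname{supp}\gamma$ and $q=\|x\|$. By (14) and continuity, the number $\kappa=q^{2\beta}$ is independent of $\beta\in\Sigma$. By Step 3, each monomial in $V$ is one of

$$s^n\ \ (n\in N),\qquad s^\beta\ \ (\beta\in\Sigma),\qquad s^n\log s\ \ (n\in N\cap\Sigma).$$

The continuous operator $\lambda_{q^2}-\kappa$ sends all of them into the finite-dimensional space $\operatorname{span}\{s^n:n\in N\}$. By (S), it sends $F$ there as well. Thus $\lambda_qf-\kappa f$ is a complex even polynomial. Taking imaginary parts and using $f\notin\Pi$ shows that $\kappa$ is real.

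Hence $q\in\mathcal G_f$ and $\kappa(q)=q^{2\beta}$, so (14) is (11). Finally, $\operatorname{supp}\gamma$ is not contained in the unit sphere, so $\mathcal G_f\ne\{1\}$. □

To state the main result, suppose $f$ is self-similar and decomposed as in (6). For a compact $K\subset Q$, let $E$ be the set of all $x\in K\setminus\{0\}$ with $x^*\in K$ and $q(x)\in\mathcal G_f$. Define the following subspaces of $C(K)$:

$$\mathcal K=\{h\in C(K):h(x)=\kappa(q(x))\,h(x^*)\ \ (x\in E)\},$$

$$\mathcal P_m=\operatorname{span}\{x^{2\alpha}w^{m-2|\alpha|}:2|\alpha|\le m\},\qquad\mathcal F=\sum_{m\in N_0}\mathcal P_m+C\,(\log w)\,\mathcal P_n .$$

They depend on the centroid only through its norm $R$. The space $\mathcal K$ is closed and $\mathcal F$ is finite-dimensional.

**Theorem 8.** *Let $M$ be infinite, $f\notin\Pi$, $\emptyset\neq A\subset I^d$, and let $K\subset Q$ be compact.*

(i) *If $f$ is not self-similar, or if $A$ contains two points of different norms, then $\mathcal S(f;A,M)$ is dense in $C(K)$.*

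(ii) *If $f$ is self-similar and all points of $A$ have norm $R$, then the closure of $\mathcal S(f;A,M)$ in $C(K)$ is $\mathcal K+\mathcal F$.*

*Proof.* If density fails, the Hahn–Banach and Riesz theorems provide a nonzero annihilating measure $\gamma$ on $K$. By Proposition 7, $f$ is self-similar. Moreover, for any $a,b\in A$, the support of $\gamma$ is invariant under the inversions in the spheres of radii $\|a\|$ and $\|b\|$. It is then invariant under their composition $x\mapsto(\|b\|/\|a\|)^2x$. As the support is a nonempty compact subset of $Q\setminus\{0\}$, necessarily $\|a\|=\|b\|$. This proves (i).

For (ii), we first check that every node belongs to the closed space $\mathcal K+\mathcal F$, treating the terms of (6) separately. By (7),

$$(T_{\mu,a}g)(x)=T_{\mu,a}(\lambda_{q(x)}g)(x^*)\quad(g\in C(\bar I),\ x\neq0),$$

so $T_{\mu,a}(\lambda_rf_0)\in\mathcal K$. Expanding $\omega_a^m=(w-2\sum a_ix_it_i)^m$ and using the evenness of each $\rho_{\mu_i}$ gives $\int\omega_a^m\,d\rho_\mu\in\mathcal P_m$. If $C\neq0$, the logarithmic term contributes a multiple of

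$$(\log w)\int\omega_a^n\,d\rho_\mu+\int\omega_a^n\log\frac{r^2\omega_a}{w}\,d\rho_\mu .$$

The first summand lies in $(\log w)\mathcal P_n$. The second lies in $\mathcal K$, by (7) and because $\kappa(q)=q^{2n}$.

For the reverse inclusion, let $\gamma\ne0$ be any annihilating measure on $K$. It suffices to show that $\gamma$ annihilates $\mathcal K$ and $\mathcal F$. Proposition 7 gives $\operatorname{supp}\gamma\subset E$ and, for $h\in\mathcal K$,

$$\int h\,d\gamma=\int h(x^*)\,d\gamma^*(x)=-\int\kappa(q(x))\,h(x^*)\,d\gamma(x)=-\int h\,d\gamma .$$

So $\gamma$ annihilates $\mathcal K$.

Next, $V$ contains the polynomial

$$\lambda_{q_0^2}F-\kappa(q_0)F=\sum_{m\in N_0}c_m\big(q_0^{2m}-\kappa(q_0)\big)s^m+Cq_0^{2n}(\log q_0)\,s^n .$$

Hence $s^m\in V$ $(m\in N_0)$, and also $s^n\in V$ if $C\ne0$, since in that case $n\notin N_0$. By (8), $\gamma$ annihilates the corresponding spaces $\mathcal P_m$ and $\mathcal P_n$.

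Finally, let $C\ne0$. The function $s^{-n}f_0(\sqrt s)$ is invariant under $s\mapsto q_0^2s$. Therefore the element $\int_1^{q_0^2}r^{-n}\lambda_rF\,dr/r$ of $V$ equals $C(\log q_0)s^n\log s$ plus a combination of $s^n$ and $s^m$ $(m\in N_0)$. Thus $s^n\log s\in V$. For $k\le n$, the $k$th derivative of this function is $s^{n-k}[p_k(n)\log s+p_k'(n)]$, with $p_k(n)\ne0$. Since $\gamma$ annihilates $\mathcal P_n$, (8) shows that it annihilates $(\log w)\mathcal P_n$. □

**Corollary 9.** *Let $M$ be infinite, $f\in C(\bar I)$, $c\in I$, and let $a,b\in I^d$ satisfy $\|a\|\ne\|b\|$.*

(i) *$\mathcal S(f;\{a,b\},M)$ is dense in $C(B_c)$ if, and only if, $f\notin\Pi$.*

(ii) *For $c\le\|a\|$, $\mathcal S(f;a,M)$ is dense in $C(B_c)$ if, and only if, $f\notin\Pi$.*

(iii) *$\mathcal S(f;a,M)$ is dense in $C(B_c)$ for all $c\in I$ if, and only if, $f\notin\Pi$ and $f$ is not self-similar.*

(iv) *Let $f$ be self-similar, and assume that $d\ge2$, or $q_f=1$, or $f=f_0$. Then $\mathcal S(f;a,M)$ is dense in $C(B_c)$ if, and only if, $c\le\|a\|$ or $c<q_f\|a\|$.*

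*Proof.* If $f\in\Pi$, all nodes are polynomials of bounded degree, and density fails. In view of Theorem 8(i), it remains to consider a self-similar $f$ with the single centroid $a$. Put

$$E_+=\{x\in B_c:q(x)\in\mathcal G_f,\ q(x)>1\}.$$

The conditions defining $\mathcal K$ at $x$ and at $x^*$ are equivalent, and they are void when $q(x)=1$. Hence $\mathcal K$ is the common kernel of the linearly independent functionals

$$h\longmapsto h(x)-\kappa(q(x))\,h(x^*)\quad(x\in E_+).\tag{15}$$

By Theorem 8(ii), density holds if $E_+$ is empty and fails if $E_+$ has more than $\dim\mathcal F$ points.

By Proposition 2(i), $E_+$ is empty exactly when $c\le R$ or $c<q_fR$. This gives (ii). If $E_+$ is nonempty and either $d\ge2$ or $q_f=1$, it is infinite. If $f=f_0$, then $\mathcal F=\{0\}$. This gives (iv). Finally, if $d=1$ and $q_f>1$, the set $E_+$ has $\lfloor\log(c/R)/\log q_f\rfloor$ points for $c\ge R$. Thus density fails for large $c$ in every case, and (iii) follows. □

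## 4. Networks with Finitely Many Orders

The next result is a Hankel counterpart of the obstruction recalled in Section 1.1. Its proof counts derivatives, as in the classical arguments of Hilbert and Ostrowski on superpositions (see [14]).

**Theorem 10.** *Let $A$ and $M$ be finite.*

(i) *If $d\ge2$ and the compact set $K\subset Q$ has interior points, there is a nonzero measure on $K$ which annihilates $\mathcal S(f;A,M)$ for every $f\in C(\bar I)$.*

(ii) *For every $d$, the function $f(z)=z+z^3$ is neither in $\Pi$ nor self-similar, yet $\mathcal S(f;A,M)$ is finite-dimensional.*

*Proof.* Let $g_r(z)=e^{-rz^2}$ $(r\in I)$, and fix $(\mu,a)\in M^d\times A$. By (2),

$$(T_{\mu,a}g_r)(x)=e^{-r(\|x\|^2+\|a\|^2)}\prod_{i=1}^du_i(x_i),\qquad u_i(y)=\int e^{2ra_iyt}\,d\rho_{\mu_i}(t).$$

Integration by parts gives $u_i''=4r^2a_i^2u_i-(2\mu_i+1)u_i'/y$. By induction on $|\alpha|$, it follows that on $I^d$

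$$\partial^\alpha T_{\mu,a}g_r=e^{-r(\|x\|^2+\|a\|^2)}\sum_{\delta\in\{0,1\}^d}\ \sum_{j=0}^{2|\alpha|}H^{\mu,a}_{\alpha,\delta,j}(x)\,r^j\prod_{i=1}^du_i^{(\delta_i)}(x_i),$$

where the $H^{\mu,a}_{\alpha,\delta,j}$ are rational functions independent of $r$. Set them equal to zero for $j>2|\alpha|$, and consider the linear system

$$\sum_{|\alpha|\le k}P_\alpha H^{\mu,a}_{\alpha,\delta,j}=0\quad\big((\mu,a)\in M^d\times A,\ \delta\in\{0,1\}^d,\ 0\le j\le2k\big)$$

over the field $\mathbb R(x_1,\dots,x_d)$. It has $\binom{k+d}d$ unknowns and $O(k)$ equations. Since $d\ge2$, it has a nontrivial solution for large $k$, and we may take the $P_\alpha$ to be polynomials. The operator $L=\sum P_\alpha\partial^\alpha$ then annihilates every $T_{\mu,a}g_r$ on $I^d$.

The coefficients of $L$ do not all vanish identically on $\Omega=I^d\cap\operatorname{int}K$. Hence its transpose satisfies $L^t\psi\ne0$ for some $\psi\in C_c^\infty(\Omega)$. The nonzero measure $(L^t\psi)\,dx$ annihilates every $T_{\mu,a}g_r$. By the Stone–Weierstrass theorem, the span of the $g_r$ is dense in $C[0,c]$ for each $c$. In view of (2), the same measure annihilates $T_{\mu,a}g$ for all $g\in C(\bar I)$. This proves (i).

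For (ii), the function $\lambda_qf-\kappa f=(q-\kappa)z+(q^3-\kappa)z^3$ lies in $\Pi$ only if $q=1$, while the dilates of $f$ span a two-dimensional space. □

## 5. Final Remarks

(i) By Remark 3 and Corollary 9, one centroid and infinitely many orders suffice on every $B_c$ for any nonzero activation function vanishing at infinity. For the thin plate spline $z^2\log z$ they suffice exactly when $c\le\|a\|$, and for $z\sin(\log z)$ exactly when $c<e^\pi\|a\|$. In the one-dimensional cases not listed in Corollary 9(iv), Theorem 8 gives density precisely when the finitely many functionals (15) are linearly independent on $\mathcal F$.

(ii) For approximation in mean, only the functions (5) remain exceptional. Let $M$ be infinite, $f\notin\Pi$, $1\le p<\infty$, and $c>\|a\|$. If $q_f>1$, Proposition 7 shows that every annihilating measure is carried by a Lebesgue null set, so $\mathcal S(f;a,M)$ is dense in $L^p(B_c)$. If $q_f=1$, the relation defining $\mathcal K$, read almost everywhere, determines a closed subspace of infinite codimension in $L^p(B_c)$, and density fails by Theorem 8(ii).

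(iii) The assumption $\inf M>-1/2$ was used only in Lemma 4. By passing to a subset, Theorem 8 extends to every infinite set of orders other than a sequence converging to $-1/2$; that case is not treated here. Our results are also qualitative, and the number of nodes required for a given accuracy remains to be estimated.

## References

[1] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation*, vol. 3, no. 2, pp. 246–257, 1991.

[2] T. Chen and H. Chen, "Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks," *IEEE Transactions on Neural Networks*, vol. 6, no. 4, pp. 904–910, 1995.

[3] A. Pinkus, "TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks," *Journal of Approximation Theory*, vol. 85, pp. 269–287, 1996.

[4] A. Pinkus, "Density in approximation theory," *Surveys in Approximation Theory*, vol. 1, pp. 1–45, 2005.

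[5] A. Ismayilova and M. Ismayilov, "On the universal approximation property of radial basis function neural networks," arXiv:2304.02220, 2023.

[6] A. G. Vitushkin and G. M. Henkin, "Linear superpositions of functions," *Russian Mathematical Surveys*, vol. 22, no. 1, pp. 77–125, 1967.

[7] I. Marrero, "The role of nonpolynomiality in uniform approximation by RBF networks of Hankel translates," *Journal of Function Spaces*, vol. 2019, Article ID 1845491, 10 pages, 2019.

[8] C. Arteaga and I. Marrero, "Universal approximation by radial basis function networks of Delsarte translates," *Neural Networks*, vol. 46, pp. 299–305, 2013.

[9] C. Arteaga and I. Marrero, "Wiener's tauberian theorems for the Fourier-Bessel transformation and uniform approximation by RBF networks of Delsarte translates," *Journal of Mathematical Analysis and Applications*, vol. 431, no. 1, pp. 482–493, 2015.

[10] L. Schwartz, "Théorie générale des fonctions moyenne-périodiques," *Annals of Mathematics*, vol. 48, pp. 857–929, 1947.

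[11] J.-P. Kahane, *Lectures on Mean Periodic Functions*, Tata Institute of Fundamental Research, 1959.

[12] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, no. 6, pp. 861–867, 1993.

[13] G. G. Lorentz, "Approximation by incomplete polynomials (problems and results)," in *Padé and Rational Approximation*, pp. 289–302, Academic Press, 1977.

[14] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Mathematische Zeitschrift*, vol. 8, pp. 241–298, 1920.
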